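\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{bbm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\sfV}{\mathsf{V}}
\newcommand{\Cs}{\mathsf{C}_{\mathrm{s}}^*}
\newcommand{\Vs}{\mathsf{V}_{\mathrm{s}}^*}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of a Corrected Sato-Type Outer Bound for Gaussian Broadcast Channels with Heterogeneous Blocklengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mross, Lin and Jorswieck stated an outer bound for the two-user Gaussian broadcast channel with a per-codeword power constraint $\sfP$, where the stronger user decodes after a fraction $p$ of the block. We give a short, self-contained proof of their sum rate inequality and of their inequality for the weaker user. It covers every average error probability $\epsilon\in(0,1/2)$, and its remainder is uniform in $p$. Their third inequality, for the stronger user, is false as stated for fixed $p<1$. We prove it with $\sfP/p$ in place of $\sfP$, which is tight, and in its original form for codes that also obey the power constraint on the shorter block. All three bounds follow from one point-to-point converse, whose proof needs neither the Berry--Esseen theorem nor an optimization over the noise correlation.
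\end{abstract}

\section{Introduction}
Latency requirements limit the length of a codeword, and the resulting rate loss is the subject of finite blocklength analysis. For the point-to-point Gaussian channel, the largest logarithmic message size is known up to a bounded term \cite{PPV,Hayashi,TT}. For the Gaussian broadcast channel with a common blocklength, second-order bounds are given in \cite{Tuninetti}, and Tan \cite{Tan} recently determined the second-order region along the curved boundary of the capacity region.

When the two users have different deadlines, they decode from different numbers of symbols $n_1\geq n_2$. This is the Gaussian broadcast channel with heterogeneous blocklength constraints (HB-GBC). Lin \emph{et al.} \cite{Lin} derived achievable rates for it. The main result of Mross, Lin and Jorswieck \cite[Theorem 1]{MLJ} is an outer bound that consists of two individual inequalities and a sum rate inequality in the spirit of Sato \cite{Sato}.\footnote{All statements about \cite{MLJ} refer to the arXiv version.}

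The proof in \cite{MLJ}, which is the only one we know of, takes the individual inequalities from \cite{PPV}. For the sum rate, it evaluates the information density of a cooperative receiver for an arbitrary noise correlation, applies the Berry--Esseen theorem, bounds the variance in two separate cases, and finally minimizes over the correlation. However, the result can be reached without most of these steps. In addition, one of the individual inequalities needs a correction.

This paper contributes the following.
\begin{itemize}
\item We prove the sum rate inequality and the weaker user's inequality of \cite{MLJ} with the same first-, second- and third-order terms, for $0<\epsilon<1/2$ and uniformly in $n_2/n_1$. The proof invokes no coding theorem and no limit theorem. Its main observation is that a codeword which changes the variance of the information density loses a proportional amount of its mean. The precise value of the variance is then immaterial.
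\item We show that the stronger user's inequality of \cite{MLJ} fails for every fixed ratio $n_2/n_1<1$, because the transmitter may concentrate its energy in the first $n_2$ symbols. Our converse gives the tight replacement. It also gives the original inequality if these symbols obey the power constraint on their own.
\end{itemize}

The tools are known. Merging the receivers is due to Sato \cite{Sato}, the degradedness of the Gaussian broadcast channel goes back to Cover \cite{Cover}, and we take the passage from $\epsilon$ to $2\epsilon$ from \cite{MLJ}. As in \cite{MLJ}, we use the information spectrum converse \cite{Hayashi}. Weighing the mean against the variance is familiar from converses for discrete channels \cite{Strassen,PPV}, and Gaussian reference distributions with an adjusted variance appear in \cite{VV,Yavas}. Our normal approximation is an instance of Stein's method \cite{Stein} in the form of Nourdin and Peccati \cite[Theorem 3.3]{NP}. We prove everything that the outer bound needs from these sources.

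Section \ref{sec:model} fixes the notation and the model. Section \ref{sec:bound} states the outer bound and the two lemmas behind it, with proofs in the Appendix. Section \ref{sec:properties} contains the counterexample and discusses tightness.

\section{Preliminaries and System Model}\label{sec:model}
\subsection{Notation}
We write $x^n=[x_1,\dots,x_n]$ for a vector and $\mathbbm{1}(\cdot)$ for an indicator. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$, and $Q=1-\Phi$. Logarithms are natural; multiplying a bound by $\log_2 e$ converts it to bits, the unit of \cite{MLJ}. The Gaussian capacity and dispersion are
\begin{align}
\sfC(x):=\frac12\log(1+x),\qquad \sfV(x):=\frac{x(x+2)}{2(1+x)^2}.
\end{align}
An estimate containing $O(\cdot)$ is asserted for all sufficiently large values of the blocklength concerned. Neither the implied constant nor the threshold depends on the code.

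\subsection{System Model}
User $k\in\{1,2\}$ observes
\begin{align}
Y_{k,i}=\sqrt{h_k}X_i+Z_{k,i},\qquad i=1,\dots,n_k,
\end{align}
where all $Z_{k,i}\sim\mathcal{N}(0,1)$ are independent of each other and of the messages. As in \cite{MLJ}, the stronger user has the earlier deadline: $0<h_1\leq h_2$ and $n_1\geq n_2$. Let $p:=n_2/n_1$ and $\bar p:=1-p$.

\begin{definition}
An $(n_1,n_2,\sfM_1,\sfM_2,\epsilon,\sfP)$-code has an encoder that maps each message pair in $\{1,\dots,\sfM_1\}\times\{1,\dots,\sfM_2\}$ to a codeword $x^{n_1}$ with
\begin{align}
\|x^{n_1}\|^2\leq n_1\sfP, \label{eq:power}
\end{align}
and, for each $k$, a decoder that estimates message $k$ from $Y_k^{n_k}$. For a uniformly distributed message pair, the probability that at least one decoder errs is at most $\epsilon$.
\end{definition}

With $t_k:=h_k\sfP/(1+h_k\sfP)$, the sum rate coefficients of \cite[eqs. (10)--(12)]{MLJ} read
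\begin{align}
\Cs&:=p\,\sfC(h_2\sfP)+\bar p\,\sfC(h_1\sfP)+\frac{\bar p}{2}(t_2-t_1), \label{eq:Cs}\\
\Vs&:=\frac{pt_2^2+\bar p t_1^2}{2}+t_2(1-t_2)+\bar p\,\big[t_1(1-t_1)-t_2(1-t_2)\big]\mathbbm{1}(h_1h_2\sfP^2<1). \label{eq:Vs}
\end{align}
Both are positive and affine in $p$. If $p=1$ or $h_1=h_2$, they reduce to $\sfC(h_2\sfP)$ and $\sfV(h_2\sfP)$.

\section{The Sato-Type Outer Bound}\label{sec:bound}
\subsection{A Point-to-Point Converse}
The information densities that we need are quadratic polynomials in the noise. For these, one integration by parts gives a normal approximation whose error depends only on the variance. In particular, it does not matter how the energy of a codeword is spread over its symbols.

\begin{lemma}\label{lem:normal}
Let $Z_1,\dots,Z_n\sim\mathcal{N}(0,1)$ be independent, $a_i\in(0,\frac12]$ and $b_i\in\mathbb{R}$. Put
\begin{align}
W:=\sum_{i=1}^n\big[b_iZ_i-a_i(Z_i^2-1)\big],\qquad \sigma^2:=\sum_{i=1}^n(b_i^2+2a_i^2).
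\end{align}
Then $\big|\Pr[W>z\sigma]-Q(z)\big|\leq 3/(2\sigma)$ for all $z\in\mathbb{R}$.
\end{lemma}

The proof is in Appendix \ref{app:normal}. Lemma \ref{lem:normal} leads to a converse for a single receiver whose gain drops during the block.

\begin{lemma}\label{lem:p2p}
Fix $0<h_1\leq h_2$, $\sfP>0$ and $\delta\in(0,1)$. For $0\leq r<n$, consider $n$ uses of the channel $Y_i=\sqrt{g_i}x_i+Z_i$ with independent $\mathcal{N}(0,1)$ noise, where $g_i=h_2$ for $i\leq n-r$ and $g_i=h_1$ otherwise. Every code with $\sfM$ equiprobable messages, codeword energies at most $n\sfP$ and average error probability at most $\delta$ satisfies
\begin{align}
\log\sfM\leq n\Cs-\sqrt{n\Vs}\,Q^{-1}(\delta)+\frac12\log n+O(1) \label{eq:p2p}
\end{align}
uniformly in $r$, where $\Cs$ and $\Vs$ are evaluated at $\bar p=r/n$. If $h_1<h_2$, one may subtract $\eta r$ from the right-hand side, for some $\eta=\eta(h_1,h_2,\sfP)>0$.
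\end{lemma}

The proof is in Appendix \ref{app:p2p}. Its idea is as follows. Let $d$ be the part of the energy budget that a codeword does not spend at gain $h_2$. For a suitable reference distribution, the mean of the information density falls short of $n\Cs$ by at least a constant times $r+d$. Its standard deviation differs from $\sqrt{n\Vs}$ by only $O((r+d)/\sqrt n)$. The first effect dominates, whatever the sign of $Q^{-1}(\delta)$.

\subsection{The Outer Bound}
We apply Lemma \ref{lem:p2p} to each user and to one receiver that imitates both.

\begin{theorem}[Sato-Type Outer Bound]\label{thm:main}
Let $0<h_1\leq h_2$, $\sfP>0$ and $0<\epsilon<1/2$. Consider an $(n_1,n_2,\sfM_1,\sfM_2,\epsilon,\sfP)$-code, and let $\sfP'>0$ be such that all its codewords satisfy
\begin{align}
\sum_{i=1}^{n_2}x_i^2\leq n_2\sfP'. \label{eq:prefix}
\end{align}
By \eqref{eq:power}, the choice $\sfP'=\sfP/p$ is always allowed. Then
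\begin{align}
\log\sfM_1&\leq n_1\sfC(h_1\sfP)-\sqrt{n_1\sfV(h_1\sfP)}\,Q^{-1}(\epsilon)+\frac12\log n_1+O(1), \label{eq:m1}\\
\log\sfM_2&\leq n_2\sfC(h_2\sfP')-\sqrt{n_2\sfV(h_2\sfP')}\,Q^{-1}(\epsilon)+\frac12\log n_2+O(1), \label{eq:m2}\\
\log\sfM_1+\log\sfM_2&\leq n_1\Cs-\sqrt{n_1\Vs}\,Q^{-1}(2\epsilon)+\frac12\log n_1+O(1). \label{eq:sum}
\end{align}
The constants in \eqref{eq:m1} and \eqref{eq:sum} depend only on $(h_1,h_2,\sfP,\epsilon)$, and those in \eqref{eq:m2} only on $(h_2,\sfP',\epsilon)$. If $h_1<h_2$, one may subtract $\eta(n_1-n_2)$ from the right-hand side of \eqref{eq:sum}, with $\eta>0$ as in Lemma \ref{lem:p2p}.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Inequalities \eqref{eq:m1} and \eqref{eq:sum} are exactly those of \cite[Theorem 1]{MLJ}, and $0<\epsilon<1/2$ is the whole range in which $Q^{-1}(2\epsilon)$ is finite. The remaining inequality of that theorem is \eqref{eq:m2} with $\sfP'=\sfP$, asserted under \eqref{eq:power} alone. Section \ref{sec:counter} shows that it does not hold in that generality.

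\begin{remark}
The sum rate argument in \cite{MLJ} uses a lemma stated for $\epsilon<1/4$. It also uses the estimate $\sum_{i>n_2}x_i^2\leq(n_1-n_2)\sfP$, which does not follow from \eqref{eq:power}. Theorem \ref{thm:main} shows that \eqref{eq:sum} needs neither restriction.
\end{remark}

\section{Properties of the Outer Bound}\label{sec:properties}
\subsection{The Individual Bound for User 2}\label{sec:counter}
Here, and nowhere in the proof of Theorem \ref{thm:main}, we use an achievability result. Tan and Tomamichel \cite{TT} showed that for every $\mathsf{S}>0$ and $\epsilon\in(0,1)$, the Gaussian channel with unit gain and unit noise variance admits codes of length $n$ with codeword energies at most $n\mathsf{S}$, average error probability at most $\epsilon$, and
\begin{align}
\log\sfM\geq n\sfC(\mathsf{S})-\sqrt{n\sfV(\mathsf{S})}\,Q^{-1}(\epsilon)+\frac12\log n+O(1). \label{eq:TT}
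\end{align}

\begin{theorem}\label{thm:counter}
Fix $h_1,h_2,\sfP,\epsilon$ as in Theorem \ref{thm:main} and a rational $p\in(0,1)$, and let $n_1\to\infty$ with $n_2=pn_1$. There are codes satisfying \eqref{eq:power} that attain \eqref{eq:m2} with $\sfP'=\sfP/p$ up to $O(1)$. They violate the bound on $\log\sfM_2$ in \cite[Theorem 1]{MLJ} by an amount linear in $n_2$.
\end{theorem}
\begin{proof}
Take $\sfM_1=1$. For user 2, take a code from \eqref{eq:TT} with $n=n_2$ and $\mathsf{S}=h_2\sfP/p$, divide its codewords by $\sqrt{h_2}$, and append $n_1-n_2$ zeros. The energies are at most $n_2\sfP/p=n_1\sfP$, so \eqref{eq:power} holds, and \eqref{eq:TT} gives the first claim. The second follows from $\sfC(h_2\sfP/p)>\sfC(h_2\sfP)$.
\end{proof}

The violation does not require a silent user 1. One can serve user 2 with any power strictly between $\sfP$ and $\sfP/p$ and spend the remaining energy on user 1 in the last $n_1-n_2$ symbols, allowing each user the error probability $\epsilon/2$. Both rates are then positive.

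\subsection{The Sum Rate Bound}
For $h_1<h_2$ and fixed $p<1$, the last statement of Theorem \ref{thm:main} shows that \eqref{eq:sum} is loose already in the first order. In this case $\Vs$ should not be read as a channel dispersion. Indeed, the proof uses only that $\Vs$ is nonnegative and equals $\sfV(h_2\sfP)+O(\bar p)$. This is why the two cases in \eqref{eq:Vs} need no separate treatment.

\section{Conclusion}
For the HB-GBC in which the stronger user decodes first, one elementary point-to-point converse yields the sum rate bound and the weaker user's bound of \cite{MLJ}, for all $\epsilon\in(0,1/2)$ and uniformly in the blocklength ratio. It also yields the stronger user's bound, once the power in that bound is corrected to the power available before this user's deadline.

\appendix
\subsection{Proof of Lemma \ref{lem:normal}}\label{app:normal}
Stein's function $f(w):=\Phi(\min\{w,z\})\,Q(\max\{w,z\})/\varphi(w)$ is continuous, and differentiation gives
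\begin{align}
f'(w)-wf(w)=Q(z)-\mathbbm{1}(w>z),\qquad w\neq z. \label{eq:stein}
\end{align}
We recall why $|f'|\leq1$. For all real $w$ we have $wQ(w)\leq\int_w^\infty u\varphi(u)\,du=\varphi(w)$. For $w<z$, this inequality at $-w$ and at $w$, together with $Q(z)\leq Q(w)$, gives
\begin{align}
0\leq f'(w)=Q(z)\left(1+\frac{w\Phi(w)}{\varphi(w)}\right)\leq Q(w)+\Phi(w)=1.
\end{align}
The case $w>z$ follows because $f$ is invariant under $(w,z)\mapsto(-w,-z)$.

Put $S:=W/\sigma$. We apply the integration by parts formula $\E[Z_iG]=\E[\partial G/\partial Z_i]$ to $G=(b_i-a_iZ_i)f(S)$. This is allowed because $f$ is Lipschitz and, with the other coordinates fixed, $S=z$ for at most two values of $Z_i$. We obtain
\begin{align}
\E\big[\big(b_iZ_i-a_i(Z_i^2-1)\big)f(S)\big]=\frac1\sigma\E\big[(b_i-a_iZ_i)(b_i-2a_iZ_i)f'(S)\big].
\end{align}
Summing over $i$ yields $\E[Sf(S)]=\E[Tf'(S)]/\sigma^2$, where $T:=\sum_i(b_i^2-3a_ib_iZ_i+2a_i^2Z_i^2)$. Here $\E[T]=\sigma^2$ and, since $a_i\leq\frac12$,
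\begin{align}
\mathrm{Var}[T]=\sum_{i=1}^n a_i^2(9b_i^2+8a_i^2)\leq\frac94\sigma^2.
\end{align}
By \eqref{eq:stein} and the Cauchy--Schwarz inequality,
\begin{align}
\big|Q(z)-\Pr[S>z]\big|=\left|\E\left[f'(S)\left(1-\frac{T}{\sigma^2}\right)\right]\right|\leq\frac{\sqrt{\mathrm{Var}[T]}}{\sigma^2}\leq\frac{3}{2\sigma}.
\end{align}

\subsection{Proof of Lemma \ref{lem:p2p}}\label{app:p2p}
All constants below depend only on $(h_1,h_2,\sfP,\delta)$.

\subsubsection{Reference distribution}
Put $v_2:=1+h_2\sfP$. If $h_1<h_2$, then $h_1/(1+h_1\sfP)<h_2/v_2$, so we can fix $v_1$ with
\begin{align}
1<v_1<1+h_1\sfP\qquad\text{and}\qquad \frac{h_1}{v_1}<\frac{h_2}{v_2}. \label{eq:v1}
\end{align}
If $h_1=h_2$, neither the channel nor \eqref{eq:p2p} depends on $r$, so we take $r=0$ and put $v_1:=v_2$.

Let $s_i:=v_2$ for $i\leq n-r$ and $s_i:=v_1$ otherwise, and let $R:=\prod_i\mathcal{N}(0,s_i)$. When $x^n$ is sent, the log-likelihood ratio of the output distribution with respect to $R$ is
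\begin{align}
L=\sum_{i=1}^n\left[\frac12\log s_i+\frac{(\sqrt{g_i}x_i+Z_i)^2}{2s_i}-\frac{Z_i^2}{2}\right]=\mu+W.
\end{align}
Here $W$ is as in Lemma \ref{lem:normal}, with $a_i=\frac12(1-1/s_i)$ and $b_i=\sqrt{g_i}x_i/s_i$. With $\psi(v):=\frac12(\log v-1+1/v)$, the mean and variance of $L$ are
\begin{align}
\mu=\sum_{i=1}^n\left[\psi(s_i)+\frac{g_ix_i^2}{2s_i}\right],\qquad
\sigma^2=\sum_{i=1}^n\left[\frac12\Big(1-\frac1{s_i}\Big)^2+\frac{g_ix_i^2}{s_i^2}\right]. \label{eq:moments}
\end{align}
Since $\frac12(1-1/v_1)^2\leq\sigma^2/n\leq\frac12+h_2\sfP$, the standard deviation $\sigma$ is of order $\sqrt n$, uniformly over all codewords and all $r$.

\subsubsection{Change of measure}
Let $\mathcal{D}_m$ be the decoding set of message $m$, and let $\Pr_m$ denote probability given that $m$ is sent. Wherever $L\leq\gamma$, the output density is at most $e^\gamma$ times that of $R$. Hence
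\begin{align}
\Pr\nolimits_m[Y^n\in\mathcal{D}_m]\leq\Pr\nolimits_m[L>\gamma]+e^\gamma R(\mathcal{D}_m).
\end{align}
Choose $\gamma:=\log\sfM-\frac12\log n$ and average over $m$. The sets $\mathcal{D}_m$ are disjoint, so some message satisfies $1-\delta\leq\Pr_m[L>\gamma]+n^{-1/2}$. For its codeword $x^n$, Lemma \ref{lem:normal} gives
\begin{align}
Q\Big(\frac{\gamma-\mu}{\sigma}\Big)\geq1-\delta-O(n^{-1/2}).
\end{align}
The function $Q^{-1}$ is decreasing and Lipschitz near $1-\delta$, and $Q^{-1}(1-\delta)=-Q^{-1}(\delta)$. Therefore
\begin{align}
\log\sfM\leq\mu-\sigma Q^{-1}(\delta)+\frac12\log n+O(1). \label{eq:oneword}
\end{align}

\subsubsection{Removing the dependence on the codeword}
Put $d:=n\sfP-\sum_{i\leq n-r}x_i^2$ and $d':=\sum_{i>n-r}x_i^2$. The energy constraint gives $0\leq d'\leq d$. Since $\psi(1+h_k\sfP)=\sfC(h_k\sfP)-t_k/2$, we can write \eqref{eq:Cs} as
\begin{align}
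n\Cs=(n-r)\psi(v_2)+r\psi(1+h_1\sfP)+\frac{h_2}{2v_2}n\sfP.
\end{align}
Subtracting the mean in \eqref{eq:moments}, we get
\begin{align}
n\Cs-\mu=r\big[\psi(1+h_1\sfP)-\psi(v_1)\big]+\frac{h_2}{2v_2}d-\frac{h_1}{2v_1}d'\geq c\,(r+d) \label{eq:mean}
\end{align}
for some $c=c(h_1,h_2,\sfP)>0$. For $h_1<h_2$, this follows from \eqref{eq:v1} and $d'\leq d$, because $\psi$ is strictly increasing on $[1,\infty)$. For $h_1=h_2$, it follows from $r=d'=0$.

Likewise, \eqref{eq:moments} gives
\begin{align}
\sigma^2=n\sfV(h_2\sfP)+\frac r2\left[\Big(1-\frac1{v_1}\Big)^2-\Big(1-\frac1{v_2}\Big)^2\right]-\frac{h_2}{v_2^2}d+\frac{h_1}{v_1^2}d',
\end{align}
while $n\Vs=n\sfV(h_2\sfP)+O(r)$ by \eqref{eq:Vs}. Thus
\begin{align}
\big|\sigma-\sqrt{n\Vs}\big|\leq\frac{|\sigma^2-n\Vs|}{\sigma}=O\Big(\frac{r+d}{\sqrt n}\Big). \label{eq:sd}
\end{align}
Together, \eqref{eq:mean} and \eqref{eq:sd} show that
\begin{align}
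\mu-\sigma Q^{-1}(\delta)\leq n\Cs-\sqrt{n\Vs}\,Q^{-1}(\delta)-\big(c-O(n^{-1/2})\big)(r+d).
\end{align}
For large $n$, the factor in front of $r+d$ is at least $c/2$. Inserting this into \eqref{eq:oneword} proves the lemma, with $\eta=c/2$ when $h_1<h_2$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Each decoder errs with probability at most $\epsilon$. For user $k$, we can therefore fix a value of the other user's message for which the conditional error probability is at most $\epsilon$. This leaves a point-to-point code with $\sfM_k$ messages, length $n_k$ and constant gain $h_k$. Its power is at most $\sfP$ for $k=1$ and at most $\sfP'$ for $k=2$. Lemma \ref{lem:p2p}, with both gains equal to $h_k$ and $\delta=\epsilon$, gives \eqref{eq:m1} and \eqref{eq:m2}.

For the sum rate, consider a receiver that observes $Y_{2,i}$ for $i\leq n_2$ and $Y_{1,i}$ for $i>n_2$. Its channel is that of Lemma \ref{lem:p2p} with $n=n_1$ and $r=n_1-n_2$. Using its own independent $N_i\sim\mathcal{N}(0,1)$, it forms
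\begin{align}
\tilde Y_{1,i}:=\begin{cases}\sqrt{h_1/h_2}\,Y_{2,i}+\sqrt{1-h_1/h_2}\,N_i, & i\leq n_2,\\ Y_{1,i}, & i>n_2.\end{cases}
\end{align}
Given the messages, $\tilde Y_1^{n_1}$ has the same distribution as $Y_1^{n_1}$. The receiver runs decoder 1 on $\tilde Y_1^{n_1}$ and decoder 2 on $Y_2^{n_2}$. By the union bound, it misses the message pair with probability at most $2\epsilon$, and the same holds for some fixed value of $N^{n_2}$. Lemma \ref{lem:p2p} with $\sfM=\sfM_1\sfM_2$ and $\delta=2\epsilon$ now gives \eqref{eq:sum}, including the improvement for $h_1<h_2$.

\end{document}
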